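# A Short Proof of Canonical Duality for Quadratic Programs with Linear Constraints and One Quadratic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Z. Wang gave sufficient conditions for recovering a global minimizer from the canonical dual of a feasible quadratic program with linear constraints and one possibly indefinite quadratic constraint, under the dual Slater condition. We give a short, self-contained proof of all four parts of this theorem. One inequality shows that the primal points produced by the dual converge as the multiplier of the quadratic constraint approaches an optimal value, whether that value is interior, a finite endpoint, or infinite. No matrix is diagonalized and the dual function is never differentiated. The original assumptions that the multipliers of the linear constraints stay finite and converge are not needed.

**Keywords:** quadratic programming, canonical duality, strong duality, boundarification

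## §1 Introduction

Let $Q$ and $B$ be real symmetric $n\times n$ matrices, and let $f\in\mathbb R^n$, $\mu\in\mathbb R$, $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$. This article concerns the program $(\mathcal P)$:

$$
\begin{aligned}
\nu=\ \inf\quad & P(x)=\tfrac12x^TQx+f^Tx\\
s.t.\quad & g(x):=\tfrac12x^TBx-\mu\le0,\\
& Ax\le b.
\end{aligned}\tag{1-1}
$$

Two assumptions are in force throughout, as in [1]. The program is feasible, and the *dual Slater condition* holds: $\lambda B+Q\succ0$ for some $\lambda\ge0$.

Several subclasses are well understood. For the problem without linear constraints, see Moré [2]. A canonical dual treatment of that case is due to Xing, Fang, Gao, Sheu and Zhang [3] and was extended by Feng, Lin, Sheu and Xia [4]. It takes a limit of minimizers of the Lagrangian and, if necessary, moves this limit along a null vector until the quadratic constraint is active. The second step, called boundarification, is familiar from the hard case of the trust region subproblem [5].

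When the quadratic constraint is a ball, $(\mathcal P)$ is the extended trust region subproblem. Null vector conditions for its hidden convexity were given by Jeyakumar and Li [6], Hsia and Sheu [7], Ho-Nguyen and Kılınç-Karzan [8], and Huy et al. [9]. These results do not cover an indefinite $B$.

Wang [1, Theorem 5.1] treated arbitrary symmetric $B$ together with linear constraints, using Gao's canonical duality [10]. The main difficulty is to show that the primal points produced by the dual have a limit when $\lambda B+Q$ becomes singular or $\lambda\to\infty$. The proof in [1] is the only one of the whole theorem that we know. It diagonalizes $Q$ and $B$ simultaneously, examines the coordinates separately at finite and infinite endpoints, takes limits of derivatives of the dual function, and passes to the limit in a KKT system whose multipliers are assumed to converge.

We replace these steps by one lemma, whose core is inequality (3-8). The idea of bounding squared distances by the increments of a bounded monotone function comes from Halpern's proof [11] of Browder's convergence theorem, and is familiar in Tikhonov regularization. Keeping the linear constraints inside the Lagrangian subproblem is also standard, and the boundarification step is that of [1, 3]. Our contribution is the use of the monotonicity argument to treat every position of the optimal multiplier at once. Apart from elementary analysis, the only result we quote is the KKT theorem for linear constraints.

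In §2 we set up the dual problem, and in §3 we prove the convergence lemma. The theorem is stated and proved in §4. Two examples follow in §5, and §6 concludes.

## §2 The Canonical Dual Problem

Write

$$
X=\{x: Ax\le b\},\qquad G_\lambda=\lambda B+Q,\qquad q_\lambda(z)=\tfrac12z^TG_\lambda z,\qquad L_\lambda=P+\lambda g .
$$

Both $q_\lambda$ and $L_\lambda$ are affine in $\lambda$. The set $S=\{\lambda\ge0: G_\lambda\succ0\}$ is nonempty, convex and relatively open in $[0,\infty)$. Its interior is therefore an interval $(\lambda_1,\lambda_2)$ with $0\le\lambda_1<\lambda_2\le\infty$.

For $(\lambda,\sigma)\in\mathcal F:=S\times\mathbb R^m_+$, put

$$
\begin{aligned}
x(\lambda,\sigma)&=-G_\lambda^{-1}(f+A^T\sigma),\\
P^d(\lambda,\sigma)&=-\tfrac12(f+A^T\sigma)^TG_\lambda^{-1}(f+A^T\sigma)-\mu\lambda-b^T\sigma .
\end{aligned}
$$

The canonical dual problem is $\nu^d=\sup_{\mathcal F}P^d$. Completing the square gives

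$$
L_\lambda(x)=P^d(\lambda,\sigma)+q_\lambda\big(x-x(\lambda,\sigma)\big)+\sigma^T(b-Ax).\tag{2-2}
$$

The last two terms are nonnegative on $X$, so

$$
P^d(\lambda,\sigma)\le L_\lambda(x)\qquad\text{for } (\lambda,\sigma)\in\mathcal F,\ x\in X.\tag{2-3}
$$

For feasible $x$ we also have $L_\lambda(x)\le P(x)$. This gives weak duality, $-\infty<\nu^d\le\nu<\infty$. In particular, *a feasible point with $P(x)\le\nu^d$ is a global minimizer, and its existence implies $\nu=\nu^d$.*

Call $\bar\lambda\in[\lambda_1,\lambda_2]$ *dual optimal* if there are $(\lambda^k,\sigma^k)\in\mathcal F$ with

$$
\lambda^k\to\bar\lambda,\qquad P^d(\lambda^k,\sigma^k)\to\nu^d.\tag{2-4}
$$

Such a $\bar\lambda$ always exists, because $[0,\infty]$ is compact. If the supremum occurs at $(\bar\lambda,\bar\sigma)$ as assumed in [1], either as a value or as a limit of $P^d$, then $\bar\lambda$ is dual optimal.

## §3 Primal-Dual Relationship

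We use the KKT theorem for linear constraints [12, Chapter 12]: if a continuously differentiable function $h$ attains its minimum over $X$ at $x$, then some $\sigma\ge0$ satisfies $\nabla h(x)+A^T\sigma=0$ and $\sigma^T(b-Ax)=0$. The first lemma is the usual duality for strictly convex quadratic programs.

**Lemma 3.1.** *For $\lambda\in S$, the function $L_\lambda$ has a unique minimizer $x_\lambda$ on $X$, and*

$$
L_\lambda(x_\lambda)=\max_{\sigma\ge0}P^d(\lambda,\sigma)\le\nu^d,\tag{3-5}
$$

$$
q_\lambda(x-x_\lambda)\le L_\lambda(x)-L_\lambda(x_\lambda)\qquad\text{for }x\in X.\tag{3-6}
$$

*Every maximizer $\sigma(\lambda)$ in (3-5) satisfies $x(\lambda,\sigma(\lambda))=x_\lambda$.*

**Proof** Since $G_\lambda\succ0$ and $X$ is nonempty, closed and convex, $x_\lambda$ exists and is unique. Let $\hat\sigma$ be a KKT multiplier for it, so that $x(\lambda,\hat\sigma)=x_\lambda$ and $\hat\sigma^T(b-Ax_\lambda)=0$. Then (2-2) gives $L_\lambda(x_\lambda)=P^d(\lambda,\hat\sigma)$, which with (2-3) proves (3-5). Taking $\sigma=\hat\sigma$ and any $x\in X$ in (2-2) gives (3-6). Taking $\sigma=\sigma(\lambda)$ and $x=x_\lambda$ forces both nonnegative terms of (2-2) to vanish, which proves the last claim. $\square$

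Thus $x_\lambda=-(\lambda B+Q)^{-1}(f+A^T\sigma(\lambda))$ is exactly the curve studied in [1]. The multipliers $\sigma(\lambda)$ play no part in the proof of its convergence.

**Lemma 3.2.** *(Convergence) Let $\bar\lambda$ be dual optimal, possibly infinite. Let $r\in S$ with $r\ne\bar\lambda$, and let $J\subset S$ be the open interval with endpoints $r$ and $\bar\lambda$. Then*

$$
(t-r)\,g(x_t)\ge0\qquad\text{for }t\in J,\tag{3-7}
$$

*and $x_t$ converges to a point of $X$ as $t\to\bar\lambda$ in $J$.*

**Proof** Fix $t\in J$ and take a sequence as in (2-4). By (2-3) and (3-5),

$$
P^d(\lambda^k,\sigma^k)-\nu^d\le L_{\lambda^k}(x_t)-L_t(x_t)=(\lambda^k-t)\,g(x_t).
$$

The left side tends to $0$. For large $k$, the factor $\lambda^k-t$ has the sign of $t-r$ and is bounded away from $0$. This proves (3-7), and hence

$$
\varphi(t):=L_r(x_t)=L_t(x_t)-(t-r)g(x_t)\le\nu^d .
$$

Now let $s=\theta r+(1-\theta)t$ with $0<\theta<1$. Then

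$$
\theta\,q_r(x_t-x_s)\ \le\ q_s(x_t-x_s)\ \le\ L_s(x_t)-L_s(x_s)\ \le\ \theta\,\big[\varphi(t)-\varphi(s)\big].\tag{3-8}
$$

The first inequality holds because $q_s=\theta q_r+(1-\theta)q_t$ and $q_t\ge0$. The second is (3-6). The third holds because $L_s=\theta L_r+(1-\theta)L_t$ and $L_t(x_t)\le L_t(x_s)$.

Cancelling $\theta$, we get $0\le q_r(x_t-x_s)\le\varphi(t)-\varphi(s)$ whenever $s$ lies strictly between $r$ and $t$. So $\varphi(t)$ is nondecreasing as $t$ moves towards $\bar\lambda$. Being bounded above, it converges. Therefore $q_r(x_t-x_s)\to0$ as $s,t\to\bar\lambda$ in $J$. Since $q_r$ is a fixed positive definite form, $x_t$ converges by the Cauchy criterion. The limit lies in the closed set $X$. $\square$

## §4 Strong Duality and Sufficient Conditions

If the endpoint $\lambda_i$ is dual optimal ($i=1$ or $2$), Lemma 3.2 allows us to define

$$
\bar x_i=\lim_{\lambda\to\lambda_i,\ \lambda_1<\lambda<\lambda_2}x_\lambda\in X,\qquad \Delta_i=g(\bar x_i)=\tfrac12\bar x_i^TB\bar x_i-\mu .
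$$

**Theorem 4.1.** *Assume that $(\mathcal P)$ is feasible and satisfies the dual Slater condition, and let $\bar\lambda$ be dual optimal.*

*(i) Let $\lambda_1<\bar\lambda<\lambda_2$. Then $x_{\bar\lambda}$ is a global minimizer. It equals $-(\bar\lambda B+Q)^{-1}(f+A^T\bar\sigma)$ for every $\bar\sigma\ge0$ with $P^d(\bar\lambda,\bar\sigma)=\nu^d$.*

*(ii) Let $\bar\lambda=\lambda_1$. Then $\Delta_1\le0$, the point $\bar x_1$ is feasible, and*

$$P(\bar x_1)-\nu^d=-\lambda_1\Delta_1 .$$

*In particular, $\bar x_1$ is a global minimizer if $\lambda_1=0$ or $\Delta_1=0$.*

*(iii) Let $\bar\lambda=\lambda_2$. If $\lambda_2=\infty$, then $\Delta_2=0$ and $\bar x_2$ is a global minimizer. If $\lambda_2<\infty$, then $\Delta_2\ge0$. In this case $\bar x_2$ is feasible exactly when $\Delta_2=0$, and it is then a global minimizer.*

*(iv) (Boundarification) Let $\bar\lambda=\lambda_i$, where either $i=1$, $\lambda_1>0$, $\Delta_1<0$, or $i=2$, $\lambda_2<\infty$, $\Delta_2>0$. Suppose that $\tilde x\ne0$ satisfies $(\lambda_iB+Q)\tilde x=0$ and $A\tilde x=0$. Then*

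$$
\alpha^2\tilde x^TB\tilde x+2\alpha\,\bar x_i^TB\tilde x+\bar x_i^TB\bar x_i-2\mu=0\tag{4-9}
$$

*has two real roots $\alpha$, and for each of them $x^*=\bar x_i+\alpha\tilde x$ is a global minimizer.*

*Whenever one of these statements yields a global minimizer, $\nu=\nu^d$.*

**Proof** Suppose first that $\bar\lambda=\infty$. For large $t$, (3-7) and (3-5) give

$$0\le t\,g(x_t)\le\nu^d-P(x_t).$$

The right side tends to the finite number $\nu^d-P(\bar x_2)$. Hence $P(\bar x_2)\le\nu^d$ and $g(\bar x_2)=0$, and weak duality proves the first half of (iii).

From now on $\bar\lambda$ is finite. Choose $r\in(\lambda_1,\lambda_2)$ with $r\ne\bar\lambda$, and let $y\in X$ be the limit given by Lemma 3.2. Letting $t\to\bar\lambda$ in $L_t(x_t)\le\nu^d$ gives $L_{\bar\lambda}(y)\le\nu^d$. Passing to the limit in (2-3) along (2-4) gives $L_{\bar\lambda}\ge\nu^d$ on $X$. Together with the limit of (3-7), this shows

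$$
P(y)+\bar\lambda\,g(y)=\min_XL_{\bar\lambda}=\nu^d,\qquad(\bar\lambda-r)\,g(y)\ge0.\tag{4-10}
$$

In case (i), $L_{\bar\lambda}$ has a unique minimizer on $X$, so $y=x_{\bar\lambda}$ for every choice of $r$. Taking $r$ on each side of $\bar\lambda$ gives $g(x_{\bar\lambda})=0$. Thus $x_{\bar\lambda}$ is feasible and $P(x_{\bar\lambda})=\nu^d$. The formula for $x_{\bar\lambda}$ is the last claim of Lemma 3.1.

In case (ii), $y=\bar x_1$ and $r>\bar\lambda$. So (4-10) says that $\Delta_1\le0$ and $P(\bar x_1)-\nu^d=-\lambda_1\Delta_1$.

In case (iii), $y=\bar x_2$ and $r<\bar\lambda$, so $\Delta_2\ge0$. Feasibility is therefore equivalent to $\Delta_2=0$, and then (4-10) gives $P(\bar x_2)=\nu^d$.

In case (iv), $0<\tilde x^TG_r\tilde x=(r-\lambda_i)\,\tilde x^TB\tilde x$. The leading coefficient of (4-9) and its constant term $2\Delta_i$ thus have opposite signs, so there are two real roots. The line $\bar x_i+\mathbb R\tilde x$ lies in $X$ because $A\tilde x=0$. Along this line $L_{\lambda_i}$ is affine, because $G_{\lambda_i}\tilde x=0$. By (4-10) it has its minimum $\nu^d$ at $\bar x_i$, so it equals $\nu^d$ on the whole line. Equation (4-9) says that $g(x^*)=0$. Hence $x^*$ is feasible and $P(x^*)=L_{\lambda_i}(x^*)=\nu^d$.

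In every case, the claims of global optimality and $\nu=\nu^d$ now follow from weak duality. $\square$

**Remark 4.2.** Theorem 4.1 contains [1, Theorem 5.1]. It does not assume a finite $\bar\sigma$, nor the convergence $\sigma(\lambda)\to\bar\sigma$ required in [1, Lemma 3.1]. Two details of the statement deserve mention.

- The condition $\tilde x\neq0$ is implicit in [1, Theorem 5.1] and explicit in [1, Example 6.2].
- In [1, Lemma 3.1], the number $\Delta_i=\frac12\bar x_i^TB\bar x_i-\mu$ is also identified with the limit of $\partial P^d(\lambda,\bar\sigma)/\partial\lambda$. These two quantities can differ. Example 5.1 shows that the gap formula requires the first, which is also the value used in [1, Example 6.2].

## §5 Examples

**Example 5.1.** Take the data of [1, Example 6.2]: $Q=\operatorname{diag}(1,-1)$, $B=I$, $f=(-1,-1)^T$, $\mu=10$, $A=[1,1;\,-1,1;\,0,-1]$ and $b=(1,1,5)^T$.

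Here $S=(1,\infty)$. For $\bar\sigma=(1,0,0)^T$ we have $f+A^T\bar\sigma=0$, so $P^d(\lambda,\bar\sigma)=-10\lambda-1$. Inequality (2-3) at $x=(0,1)^T$ gives $P^d\le-1.5-9.5\lambda<-11$ on $\mathcal F$. Hence $\nu^d=-11$, and $\lambda_1=1$ is dual optimal. For $1<\lambda\le2$, the KKT conditions give

$$
\sigma(\lambda)=\Big(1-\frac{\lambda^2-1}{2\lambda},\,0,\,0\Big)^T,\qquad x_\lambda=\Big(\frac{\lambda-1}{2\lambda},\,\frac{\lambda+1}{2\lambda}\Big)^T .
$$

So $\bar x_1=(0,1)^T$, $\Delta_1=-9.5$ and $P(\bar x_1)-\nu^d=9.5$, in agreement with (ii). By contrast, $\partial P^d(\lambda,\bar\sigma)/\partial\lambda=-10$.

The second coordinate of $-G_\lambda^{-1}(f+A^T\sigma(\lambda))$ is a quotient whose numerator and denominator both tend to $0$. The coordinatewise argument of [1] shows that such numerators tend to $0$, which by itself does not give convergence of the quotient. Lemma 3.2 settles this point in general.

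**Example 5.2.** Let $Q=0$, $B=I$, $f=(0,1)^T$, $\mu=\frac12$, $A=[-1,0]$ and $b=-1$.

Now $S=(0,\infty)$ and

$$P^d(\lambda,\sigma)=-\frac{(\sigma-\lambda)^2+1}{2\lambda}.$$

Thus $\nu^d=0$, and both $\lambda$ and $\sigma$ tend to $\infty$ along every maximizing sequence. There is no finite $\bar\sigma$, so [1, Theorem 5.1] does not apply. Theorem 4.1(iii) does apply: $\sigma(\lambda)=\lambda$, and $x_\lambda=(1,-1/\lambda)^T$ converges to the global minimizer $(1,0)^T$.

## §6 Conclusions

For a feasible program $(\mathcal P)$ satisfying the dual Slater condition, inequality (3-8) makes the minimizers of $P+\lambda g$ over the polyhedron converge as $\lambda$ approaches any dual optimal value. All four parts of Wang's theorem follow by passing to this limit, with no assumption on the multipliers of the linear constraints. As in [1], strong duality is not asserted in the cases of part (iv) when no vector $\tilde x$ exists.
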